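# Noisy Matrix Completion Using Alternating Minimization: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy matrix completion asks for an estimate of a rank-$k$ matrix $M\in\mathbb R^{m\times n}$ from a random subset of the entries of $M+N$. Gunasekar, Acharya, Gaur and Ghosh showed that, for incoherent $M$ and bounded $N$, alternating least squares (ALS) recovers $M$ up to an error proportional to the noise. We give a short proof of their theorem from a single probabilistic fact: random sampling nearly preserves inner products on a fixed incoherent tangent space. We apply it to the space formed from the *current* factor and the opposite *true* factor, which contains both $M$ and every candidate for the next update. The initialization, the contraction, the incoherence of the iterates and the noise bound then follow by linear algebra. The only concentration result we quote is the matrix Chernoff inequality. The proof also gives a smaller error from fewer samples and removes one hypothesis on the noise.

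## 1 Introduction

In applications such as collaborative filtering, a matrix $M$ of low rank $k$ must be estimated from noisy values $\widetilde M_{ij}$ observed on a small index set $\Omega$. A common approach fits a factored model by solving

$$\min_{U\in\mathbb R^{m\times k},\ V\in\mathbb R^{n\times k}}\ \sum_{(i,j)\in\Omega}\big((UV^\dagger)_{ij}-\widetilde M_{ij}\big)^2 .$$

ALS updates the two factors in turn, and each update is a linear regression. Jain et al. [9] proved that a version with fresh samples in each update recovers $M$ when there is no noise. Gunasekar et al. [7, Theorem 2] extended the guarantee to bounded noise.

The proof in [7] solves the normal equations explicitly and bounds the resulting block matrices one at a time. It has nine lemmata and imports several concentration estimates from [9,10,11]. We show that one estimate suffices and that the normal equations never need to be solved. Two observations make this possible.

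1. For a fixed factor $U$, all candidates $UY^\dagger$ and the true matrix $M=U^*\Sigma^*V^{*\dagger}$ lie in the linear space $\{UY^\dagger+ZV^{*\dagger}\}$. If sampling is nearly isometric on this space, the sampled regression is close to the fully observed one.
2. The entrywise product of $uv^\dagger$ and $xy^\dagger$ equals that of $uy^\dagger$ and $xv^\dagger$. This identity turns the same isometry property into the spectral norm bounds needed for the initialization and the noise.

Section 1.1 fixes notation and Section 2 discusses earlier work. Section 3 states the algorithm and the result, and deduces the theorem of [7]. Section 4 gives the proof, with three short lemmata proved in the Appendix. Section 5 concludes.

### 1.1 Notations and Preliminaries

For a matrix $A$, we write $A^\dagger$ for the transpose, $A_j$ for column $j$, $A^{(i)}$ for row $i$, and $A_{\max}=\max|A_{ij}|$. The spectral and Frobenius norms are $\|A\|_2$ and $\|A\|_F$, and $\langle A,B\rangle=\sum A_{ij}B_{ij}$. The matrix $A^S$ agrees with $A$ on the index set $S$ and is zero elsewhere. The orthogonal projector onto the column span of $U$ is $\Pi_U$. The all-ones vector is $\mathbf 1$, and $e_j$ is a standard basis vector. A *$q$-sample* is a subset of $[m]\times[n]$ that contains each index independently with probability $q$.

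**Definition 1 (Distance).** For $U,W\in\mathbb R^{d\times k}$ with orthonormal columns,
$$\operatorname{dist}(U,W)=\|(I-\Pi_U)W\|_2=\sqrt{1-\sigma_{\min}(U^\dagger W)^2}.$$
This is symmetric in $U$ and $W$. For other matrices of rank $k$, it is computed from orthonormal bases of their column spans.

**Definition 2 (Incoherence).** A matrix $U\in\mathbb R^{d\times k}$ of rank $k$ is *$\mu$-incoherent* if the rows of an orthonormal basis of its column span have norm at most $\mu\sqrt{k/d}$. Necessarily $\mu\ge1$.

**Definition 3 (Tangent space).** For $U$ with $m$ rows and $V$ with $n$ rows, $\mathcal T(U,V)$ is the linear space of all $m\times n$ matrices of the form $UY^\dagger+ZV^\dagger$.

**Definition 4 (Isometry).** Given a sampling rate $q$ and an index set $S$, put
$$\langle A,B\rangle_S=\frac1q\sum_{(i,j)\in S}A_{ij}B_{ij},\qquad \|A\|_S^2=\langle A,A\rangle_S .$$
We call $S$ a *$\delta$-isometry* on a linear space $\mathcal T$ if
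$$|\langle A,B\rangle_S-\langle A,B\rangle|\le\delta\|A\|_F\|B\|_F\qquad\text{for all }A,B\in\mathcal T .$$
In particular, $(1-\delta)\|A\|_F^2\le\|A\|_S^2\le(1+\delta)\|A\|_F^2$ on $\mathcal T$.

## 2 Related Work

Candès and Recht [4, Theorem 4.1] proved that sampling is nearly isometric on an incoherent tangent space, as a step in their analysis of nuclear norm minimization. Recht [13] gave a short derivation from matrix concentration, following ideas of Gross and coauthors. Our Lemma 1 is this known fact. Keshavan et al. [10,11] analyzed spectral initialization and the OptSpace algorithm, including the noise model used here.

The algorithm we study is due to Jain et al. [9]. We keep two of their ideas, as does [7]: an update is a perturbed power iteration, and distance and incoherence are maintained together by induction. For matrix sensing, [9] controls the perturbation by a restricted isometry on all low rank matrices. Entrywise sampling lacks that property, and their proof for completion uses separate estimates instead.

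Later analyses improved on [9] in several directions. Hardt [8] obtained better sample bounds, also under noise, for a variant that takes medians of repeated regressions and smooths the orthonormalization. Li et al. [12] handled deterministic weights and noise by clipping after every update. Gu et al. [6] allowed inexact updates in the noiseless problem. The closest work is that of Abbasi and Vaswani [1], who use a Frobenius subspace distance and bound the individual error terms by the matrix Bernstein inequality. They treat noiseless ALS with a different initialization, and give a noisy guarantee for a gradient variant. Recently, Cai et al. [3] obtained nearly optimal sample complexity for Riemannian methods without noise.

Three smaller ingredients of our proof are also borrowed. Comparing a sampled regression with the full one through an approximate isometry is the standard analysis of sketched least squares [5,14]. Bounding the sampling error of $M$ one singular triple at a time appears in [2]. Comparing a clipped matrix directly with an incoherent target is familiar from [8,12]. Our contribution is to reduce the whole analysis to Lemma 1 through the two observations in Section 1. We are not aware of an earlier analysis of ALS that does so.

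## 3 Main Result

Let $2\le m\le n$. The true matrix has rank $k$ and singular value decomposition $M=U^*\Sigma^*V^{*\dagger}$, with singular values $\sigma_1^*\ge\dots\ge\sigma_k^*>0$ and condition number $\kappa=\sigma_1^*/\sigma_k^*$. We observe $\widetilde M=M+N$ on a $p$-sample $\Omega$.

### 3.1 Noise Model

The noise is any matrix, fixed before sampling, with

$$N_{\max}\le\frac{\sigma_k^*}{20\sqrt{kmn}}. \tag{1}$$

Random noise that is independent of the sampling is covered by conditioning.

### 3.2 Algorithm

We analyze Algorithm 1 of [7], with the batches numbered in order of use. Ties are broken by any fixed rule.

**Algorithm 1 (ALSM).**

1. From $\Omega$, form independent $q$-samples $\Omega_0,\dots,\Omega_{2T}$, called *batches*.
2. Let $\widetilde U$ consist of the top $k$ left singular vectors of $\widetilde M^{\Omega_0}/q$.
3. Replace by zero each entry of $\widetilde U$ whose magnitude exceeds $2\mu\sqrt{k/m}$. Orthonormalize the result to get $\widehat U^0$.
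4. For $t=1,\dots,T$, compute
$$\widehat V^{t}\in\arg\min_V\|\widehat U^{t-1}V^\dagger-\widetilde M\|_{\Omega_{2t-1}},\qquad \widehat U^{t}\in\arg\min_U\|U(\widehat V^{t})^\dagger-\widetilde M\|_{\Omega_{2t}}.$$
5. Return $X=\widehat U^T(\widehat V^T)^\dagger$.

The batches are independent, as stipulated in [7, Section 3.2]. The following standard construction produces them (see [3,6,8]). Define $q$ by $1-(1-q)^{2T+1}=p$, so that $q\ge p/(2T+1)$. For each index in $\Omega$, draw $2T+1$ independent Bernoulli$(q)$ variables, conditioned on not all being zero. Put the index in the batches whose variable equals one. Unconditionally, all memberships are then independent Bernoulli$(q)$ variables.

The threshold in Step 3 is the one analyzed in [7, Theorem 5]. The pseudocode of [7] prints $n$ in place of $m$.

### 3.3 Result

Define the sampled noise level
$$\nu=\max_{0\le s\le 2T}\frac{\|N^{\Omega_s}\|_2}{q}.$$

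**Theorem 1.** *Let $U^*$ and $V^*$ be $\mu$-incoherent, let $N$ satisfy (1), and let $T\ge1$. Suppose that*

$$p\ge C_0\,(2T+1)\,\frac{\kappa^4\mu^2k^5\log n}{m}, \tag{2}$$

*where $C_0=230400$. Then, with probability at least $1-n^{-3}$,*

$$\|M-X\|_F\le e^{-T}\|M\|_F+4\sqrt k\,\nu\qquad\text{and}\qquad \nu\le2\sqrt{mn}\,N_{\max}. \tag{3}$$

**Corollary 1 (Theorem 2 of [7]).** *Fix any $C'\ge1$ and put $C=5C'C_0$. Let $U^*$ and $V^*$ be $\mu$-incoherent, and let $N_{\max}\le\sigma_k^*/(20n\sqrt k)$. Let $L=\log(\|M\|_F/\epsilon)\ge1$ and $0<\delta_{2k}\le1/(64\kappa)$, and suppose that*
$$p>C\,\frac{\kappa^4\mu^4k^7L\log n}{m\,\delta_{2k}^2}.$$
*Then for $T=\lceil C'L\rceil$, with probability at least $1-n^{-3}$,*

$$\frac{\|M-X\|_F}{\sqrt{mn}}\le\epsilon+20\mu\kappa^2k^{1.5}\frac{\nu}{\sqrt{mn}}\le\epsilon+40\mu\kappa^2k^{1.5}N_{\max}. \tag{4}$$

*Proof.* Condition (1) holds because $m\le n$, and (2) holds because $2T+1\le5C'L$. Since $e^{-T}\|M\|_F\le\epsilon$, (3) implies (4). □

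**Reading the statement in [7].** The middle term of (4) is printed in [7] with $\|N^\Omega\|_2/|\Omega|$ in place of $\nu/\sqrt{mn}$. Our form is the one reached by the proof there, in its Equation (11), where $\Omega$ denotes the current batch by the convention of its Section 3.2. The printed term omits a factor $\sqrt{mn}$. Appendix C shows that the middle bound is false without this factor, and also false if the batches are replaced by the whole sample. The final bound in (4) is exactly as printed.

The statement in [7] also allows larger $T$, with the sample size understood to grow in proportion to the number of batches. Theorem 1 covers every such $T$.

### 3.4 Comparison with Similar Results

Theorem 1 strengthens [7] in three respects.

- The factor $\kappa^4\mu^4k^7\delta_{2k}^{-2}\ge\kappa^6\mu^4k^7$ in the sampling rate becomes $\kappa^4\mu^2k^5$.
- The coefficient $20\mu\kappa^2k^{1.5}$ of the noise becomes $4\sqrt k$.
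- The hypothesis $\|N^\Omega\|_2/p\le C_2\sigma_k^*/(\kappa k)$ is not needed.

The sampling rate is not the best known for related algorithms: [1,3,8] have a better dependence on $k$. Our aim is a shorter proof, and the table shows where the savings arise.

| Quantity | In [7] | Here |
|---|---|---|
| Spectral error of the sampled matrix | Imported from [10] | Isometry on $\mathcal T(U^*,V^*)$ |
| Norm of the sampled noise | Imported from [11] | Isometry on $\mathcal T(\mathbf 1,\mathbf 1)$ |
| Error of one regression | Two block matrix bounds from [9] and a noise lemma | Isometry on $\mathcal T(U,V^*)$ |
| Incoherence of the next factor | Row-wise bounds from [9] and a further Bernstein estimate | Cauchy–Schwarz and the same three isometries |

## 4 Proof of Theorem 1

We first state three lemmata, which are proved in Appendix B. Section 4.1 treats the starting point. Section 4.2 states the effect of one update and deduces Theorem 1, and Section 4.3 proves that statement. Throughout, we assume the hypotheses of Theorem 1 and set

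$$\delta=\frac1{20\kappa k^{3/2}},\qquad \mu_1=4\kappa\mu\sqrt k .$$

A left factor is *good* if it has rank $k$, is $\mu_1$-incoherent, and lies within distance $1/2$ of $U^*$. Good right factors are defined in the same way using $V^*$. A batch is *regular* if it is a $\delta$-isometry on each of $\mathcal T(U^*,V^*)$ and $\mathcal T(\mathbf 1,\mathbf 1)$.

**Lemma 1 (Sampling; see [4,13]).** *Let $U$ and $V$ be fixed matrices with orthonormal columns and with squared row norms at most $\ell$. If $q\ge36\,\delta^{-2}\ell\log n$, then a $q$-sample is a $\delta$-isometry on $\mathcal T(U,V)$ with probability at least $1-2n^{-4}$.*

**Lemma 2 (Spectral bounds).** *Every regular batch $S$ satisfies*
$$\|M^S/q-M\|_2\le\delta k\sigma_1^*,\qquad \|N^S\|_2/q\le(1+\delta)\sqrt{mn}\,N_{\max}.$$
*In particular, both quantities are at most $\sigma_k^*/(16\sqrt k)$.*

**Lemma 3 (Orthonormalization).** *Let $Y=WG+E$, where $W$ has $k$ orthonormal columns and $G\in\mathbb R^{k\times k}$. Suppose that $\sigma_{\min}(G)\ge3\gamma/4$ and $\|E\|_F\le\gamma/4$ for some $\gamma>0$. Then $Y$ has rank $k$ and $\operatorname{dist}(Y,W)\le1/2$. Moreover, an orthonormal basis $Q$ of its column span satisfies $\|Q^{(i)}\|_2\le2\|Y^{(i)}\|_2/\gamma$ for all $i$.*

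### 4.1 Initialization

**Theorem 2 (Starting point).** *If $\Omega_0$ is regular, then $\widehat U^0$ is good.*

*Proof.* Let $A=\widetilde M^{\Omega_0}/q$. By Lemma 2, $\|A-M\|_2\le\sigma_k^*/(8\sqrt k)$. Since $\Pi_{\widetilde U}A$ is a best rank-$k$ approximation of $A$,

$$\sigma_k^*\operatorname{dist}(\widetilde U,U^*)\le\|(I-\Pi_{\widetilde U})M\|_2\le\|(I-\Pi_{\widetilde U})A\|_2+\|A-M\|_2\le2\|A-M\|_2 .$$

Thus $\operatorname{dist}(\widetilde U,U^*)\le1/(4\sqrt k)$. With $G=U^{*\dagger}\widetilde U$, this gives $\sigma_{\min}(G)\ge3/4$ and $\|\widetilde U-U^*G\|_F\le1/4$.

Since $\|G\|_2\le1$, the entries of $U^*G$ have magnitude at most $\tau=\mu\sqrt{k/m}$. An entry of $\widetilde U$ with magnitude above $2\tau$ therefore moves closer to the corresponding entry of $U^*G$ when it is replaced by zero. Hence the clipped matrix $U^c$ also satisfies $\|U^c-U^*G\|_F\le1/4$. Its rows have norm at most $2\tau\sqrt k$. Lemma 3 with $\gamma=1$ completes the proof, because $4\tau\sqrt k\le\mu_1\sqrt{k/m}$. □

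### 4.2 Convergence of ALS Minimization

We measure progress by the part of $M$ that a factor cannot represent. The *residuals* of a left and a right factor are
$$r(\widehat U)=\|(I-\Pi_{\widehat U})M\|_F,\qquad r(\widehat V)=\|M(I-\Pi_{\widehat V})\|_F .$$
The next statement is deterministic.

**Theorem 3 (One update).** *Let $\widehat U$ be good, and let $S$ be a regular batch that is also a $\delta$-isometry on $\mathcal T(\widehat U,V^*)$. Put $\nu_S=\|N^S\|_2/q$. Then any minimizer $\widehat V$ of $\|\widehat UV^\dagger-\widetilde M\|_S$ is good, and*

$$\max\Big\{r(\widehat V),\ \|\widehat U\widehat V^\dagger-\Pi_{\widehat U}M\|_F\Big\}\le\tfrac14\,r(\widehat U)+\tfrac32\sqrt k\,\nu_S . \tag{5}$$

*The transposed statement holds for an update of the left factor, with the space $\mathcal T(U^*,\widehat V)$.*

**Proof of Main Result, Theorem 1.** Let $F_0,F_1,\dots,F_{2T}$ denote the factors $\widehat U^0,\widehat V^1,\widehat U^1,\dots,\widehat U^T$. Each $F_s$ depends only on $\Omega_0,\dots,\Omega_s$. By (2),
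$$q\ge C_0\,\frac{\kappa^4\mu^2k^5\log n}{m}=36\,\delta^{-2}\,\frac{\mu_1^2k}{m}\,\log n .$$
So Lemma 1 applies, with $\ell=\mu_1^2k/m$, to the two spaces that define regularity and to the space that Theorem 3 associates with any fixed good factor.

Reveal the batches in order. With probability at least $1-4n^{-4}$, the batch $\Omega_0$ is regular, and then $F_0$ is good by Theorem 2. Now condition on $\Omega_0,\dots,\Omega_{s-1}$ and suppose that $F_{s-1}$ is good. The independent batch $\Omega_s$ has the three isometry properties required by Theorem 3 with probability at least $1-6n^{-4}$, and then $F_s$ is good. Since $p\le1$, (2) gives $6(2T+1)\le n$. Hence every step succeeds with probability at least $1-n^{-3}$ in total.

On this event, Lemma 2 gives $\nu\le2\sqrt{mn}\,N_{\max}$. Put $b_s=4^{-s}\|M\|_F+2\sqrt k\,\nu$. We have $r(F_0)\le b_0$ and $\frac14b_{s-1}+\frac32\sqrt k\,\nu=b_s$, so (5) gives $r(F_s)\le b_s$ for all $s$. Applying (5) to the last update,

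$$\|M-X\|_F\le r(\widehat V^T)+\|X-M\Pi_{\widehat V^T}\|_F\le b_{2T-1}+b_{2T}=5\cdot16^{-T}\|M\|_F+4\sqrt k\,\nu .$$

Finally, $5\cdot16^{-T}\le e^{-T}$ for $T\ge1$. □

### 4.3 Proof of Theorem 3

Let $U$ be an orthonormal basis for the span of $\widehat U$, and write $\widehat U\widehat V^\dagger=UY^\dagger$. The matrices $Y$ and $\widehat V$ differ by an invertible $k\times k$ factor, so they have the same column span. Optimality in least squares means that

$$\langle UY^\dagger-M-N,\ UZ^\dagger\rangle_S=0\qquad\text{for all }Z\in\mathbb R^{n\times k}. \tag{6}$$

We use (6) twice, once for the contraction and once for incoherence.

**Contraction.** Put $E=Y-M^\dagger U$ and $R=(I-\Pi_U)M$, so that $UY^\dagger-M=UE^\dagger-R$. The matrices $UE^\dagger$ and $R$ are orthogonal, and both lie in $\mathcal T(U,V^*)$. Taking $Z=E$ in (6) gives

$$(1-\delta)\|E\|_F^2\le\|UE^\dagger\|_S^2=\langle R,UE^\dagger\rangle_S+\langle N,UE^\dagger\rangle_S\le\big(\delta\|R\|_F+\sqrt k\,\nu_S\big)\|E\|_F .$$

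For the noise term we used $\langle N,UE^\dagger\rangle_S=q^{-1}\langle (N^S)^\dagger U,E\rangle$ and $\|U\|_F=\sqrt k$. Since $\delta\le1/20$,

$$\|UY^\dagger-\Pi_UM\|_F=\|E\|_F\le\tfrac{20}{19}\big(\delta\,r(\widehat U)+\sqrt k\,\nu_S\big)\le\sigma_k^*/4 . \tag{7}$$

The last inequality follows from $r(\widehat U)\le\sqrt k\,\sigma_1^*$ and Lemma 2.

Let $H=U^{*\dagger}U$. Since $\widehat U$ is good, $\sigma_{\min}(H)\ge\sqrt3/2\ge3/4$. By the definition of $E$,

$$Y=V^*\Sigma^*H+E. \tag{8}$$

Multiply (8) by $I-\Pi_Y$ on the left and by $H^{-1}$ on the right. The left side vanishes, so
$$r(\widehat V)=\|(I-\Pi_Y)V^*\Sigma^*\|_F=\|(I-\Pi_Y)EH^{-1}\|_F\le\tfrac43\|E\|_F .$$
Together with (7), this proves (5).

**Incoherence.** Fix $j$, and let $B=UY^\dagger e_je_j^\dagger$, the matrix that keeps only column $j$ of $UY^\dagger$. It has the form $UZ^\dagger$, so (6) gives
$$\|B\|_S^2=\langle(M+N)e_je_j^\dagger,\ B\rangle_S .$$
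By the Cauchy–Schwarz and triangle inequalities,
$$\|B\|_S\le\|M_je_j^\dagger\|_S+N_{\max}\|\mathbf 1e_j^\dagger\|_S .$$
These three matrices lie in $\mathcal T(U,V^*)$, $\mathcal T(U^*,V^*)$ and $\mathcal T(\mathbf 1,\mathbf 1)$, respectively. Using the three isometries, the bound $\|M_j\|_2\le\sigma_1^*\mu\sqrt{k/n}$, and (1), we get

$$\|Y^{(j)}\|_2=\|B\|_F\le\sqrt{\tfrac{1+\delta}{1-\delta}}\,\big(\|M_j\|_2+\sqrt m\,N_{\max}\big)\le2\sigma_1^*\mu\sqrt{k/n}.$$

By (7), Lemma 3 applies to (8) with $G=\Sigma^*H$ and $\gamma=\sigma_k^*$. It shows that $Y$ has rank $k$, lies within distance $1/2$ of $V^*$, and is $4\kappa\mu$-incoherent. Hence $\widehat V$ is good.

This proof did not use $m\le n$, so it also gives the transposed statement. □

## 5 Conclusion

The recovery guarantee of Gunasekar et al. follows from one sampling lemma, applied to two fixed tangent spaces and to one that moves with the iterate. Given these isometries, each update is analyzed by testing its optimality condition in two ways. Independence of the batches is used only to fix the moving space before it is sampled. An extension to ALS with a single reused sample would therefore need to establish that one isometry along the iterates by other means.

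## Appendix A

*Matrix Chernoff inequality* (standard form of [15, Theorem 1.1]). Let $X_1,X_2,\dots$ be finitely many independent positive semidefinite operators on a $d$-dimensional Euclidean space. Suppose that $\|X_a\|_2\le\lambda$ almost surely and $\sum_a\mathbb EX_a=I$. Then, for $0<\delta<1$,

$$\Pr\Big[\big\|\textstyle\sum_aX_a-I\big\|_2>\delta\Big]\le2d\exp\big(-\delta^2/(3\lambda)\big). \tag{9}$$

## Appendix B

### B.1 Proof of Lemma 1

The orthogonal projection onto $\mathcal T=\mathcal T(U,V)$ is $A\mapsto\Pi_UA+(I-\Pi_U)A\Pi_V$, and its two terms are orthogonal. So the projection $a_{ij}$ of $e_ie_j^\dagger$ satisfies
$$\|a_{ij}\|_F^2\le\|\Pi_Ue_i\|_2^2+\|\Pi_Ve_j\|_2^2\le2\ell .$$
Also $\langle a_{ij},A\rangle=A_{ij}$ for every $A\in\mathcal T$.

For a $q$-sample $S$, let $X_{ij}$ be the operator $A\mapsto q^{-1}A_{ij}\,a_{ij}$ on $\mathcal T$ if $(i,j)\in S$, and zero otherwise. These operators are independent and positive semidefinite, with norm at most $2\ell/q\le\delta^2/(18\log n)$. Their sum represents the form $\langle\cdot,\cdot\rangle_S$ on $\mathcal T$ and has expectation $I$. Since $\dim\mathcal T\le n^2$, (9) bounds the failure probability by $2n^2\cdot n^{-6}$. □

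### B.2 Proof of Lemma 2

Let $x\in\mathbb R^m$ and $y\in\mathbb R^n$ be unit vectors, and let $u_l,v_l$ be the columns of $U^*,V^*$. Comparing entrywise products shows that
$$\langle u_lv_l^\dagger,xy^\dagger\rangle_S=\langle u_ly^\dagger,xv_l^\dagger\rangle_S ,$$
and likewise for $\langle\cdot,\cdot\rangle$. The matrices $u_ly^\dagger$ and $xv_l^\dagger$ lie in $\mathcal T(U^*,V^*)$ and have Frobenius norm one. Hence

$$x^\dagger(M^S/q-M)y=\sum_{l=1}^k\sigma_l^*\Big(\langle u_ly^\dagger,xv_l^\dagger\rangle_S-\langle u_ly^\dagger,xv_l^\dagger\rangle\Big)\le\delta k\sigma_1^* .$$

With absolute values taken entrywise, the isometry on $\mathcal T(\mathbf 1,\mathbf 1)$ gives

$$x^\dagger N^Sy/q\le N_{\max}\big\langle|x|\mathbf 1^\dagger,\ \mathbf 1|y|^\dagger\big\rangle_S\le(1+\delta)\sqrt{mn}\,N_{\max}.$$

The last assertion of the lemma follows from the choice of $\delta$ and from (1). □

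### B.3 Proof of Lemma 3

We have $\sigma_{\min}(Y)\ge3\gamma/4-\gamma/4=\gamma/2$. Hence $Y$ has rank $k$ and $Q=YK$ for a matrix $K$ with $\|K\|_2\le2/\gamma$. This gives the row bound. It also gives
$$\operatorname{dist}(Y,W)=\|(I-\Pi_W)Q\|_2=\|(I-\Pi_W)EK\|_2\le1/2 .\qquad\square$$

## Appendix C

The two examples below justify the reading of [7] in Section 3.3. They are not used in the proof.

Take $m=n\to\infty$, $M=\mathbf 1\mathbf 1^\dagger$ and $p=1/2$. Fix a small constant $\eta>0$, and put $\epsilon=\eta/n$ and $T=\lceil C'L\rceil$. Then $k=\mu=\kappa=1$, $T=\Theta(\log n)$ and $q=\Theta(1/\log n)$. Both examples satisfy the hypotheses of [7] for large $n$.

**The factor $\sqrt{mn}$ is needed.** Let $N=\eta M$. Applying Theorem 1 to the noiseless matrix $(1+\eta)M$ shows that $\|M-X\|_F/n\to\eta$ in probability. On the other hand,
$$\epsilon+20\,\frac{\|N^S\|_2}{|S|}\le\epsilon+\frac{20\eta}{\sqrt{|S|}}\to0$$
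in probability, whether $S$ is a batch or all of $\Omega$.

**The noise must be measured on batches.** Let $N=\eta I$. With $\|N^\Omega\|_2/p\le2\eta$ in place of $\nu$, the first inequality of (4) would give $\|M-X\|_F\le41\eta$.

Let $S=\Omega_{2T}$, and let $v$ be a unit vector spanning $\widehat V^T$. On the event in the proof of Theorem 1, we have $|v_i|\le4/\sqrt n$, and $S$ is a $\delta$-isometry on $\mathcal T(U^*,v)$. Optimality of the last update gives $\langle X-M,zv^\dagger\rangle_S=z^\dagger N^Sv/q$ for all $z$. Therefore

$$(1+\delta)\|M-X\|_F\ge\frac{\|N^Sv\|_2}{q}=\frac\eta q\Big(\sum_{i:(i,i)\in S}v_i^2\Big)^{1/2}.$$

Conditionally on any such $v$, which is independent of $S$, the sum has mean $q$ and variance at most $16q/n$. By Chebyshev's inequality, it exceeds $q/2$ with probability tending to one. In that case $\|M-X\|_F\ge\eta/(2\sqrt q)$, which tends to infinity.
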